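# THE EXACT ORDER OF CONVEX SMOOTHING IN SEPARABLE BANACH SPACES NOT CONTAINING $c_0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing technique of Ben-Tal and Teboulle replaces a sublinear function $F$ by $\varepsilon g(\cdot/\varepsilon)$, where $g$ is convex with recession function $F$. It has an a priori error bound when $g-F$ is bounded. We determine the order of smoothness of such a $g$ that can be guaranteed for every continuous sublinear $F$, on each infinite-dimensional separable Banach space not containing $c_0$. Order three can never be guaranteed, nor can local uniform continuity of the second derivative. Order two can be guaranteed exactly when the space has an equivalent $C^2$ norm and contains no copy of $\ell_2$. In particular, on $\ell_p$ with $2<p<\infty$, every continuous convex function is a uniform limit of $C^2$ convex functions, but not always of $C^3$ ones. For this class of spaces, the results answer a problem of Azagra and Mudarra at every order.

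## 1. INTRODUCTION

In this paper we ask how smooth a nondifferentiable convex function can be made without losing control of the error. Ben-Tal and Teboulle [3] treat an objective $F(f(x))$ by writing $F$ as the recession function of a smooth convex $g\ge F$. Replacing $F$ by $\varepsilon g(\cdot/\varepsilon)$ then costs at most $\varepsilon g(0)$, whatever the data $f$. They exhibit $g$ in examples, and the scope of the technique depends on when such a $g$ exists. Newton's method calls for a second derivative, and its usual analysis calls for a locally Lipschitz one.

On $\mathbb R^m$ one can always take $g$ real analytic, by a theorem of Azagra [1]. Quantitative first order smoothing is studied in [12] and [14]. When $f$ has infinitely many components, $F$ is defined on a Banach space $X$. For separable $X$, Azagra and Mudarra [2] proved that all continuous convex functions are uniform limits of $C^1$ convex functions exactly when $X^*$ is separable. They asked [2, Problem 1.4] whether Lipschitz convex functions have uniform $C^k$ convex approximations whenever $X$ has an equivalent $C^k$ norm. For equivalent norms on separable spaces, approximation on bounded sets is indeed possible, by Deville, Fonf and Hájek [4] and Hájek and Talponen [9]. That gives a small relative error, whereas the technique needs a bounded absolute error.

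We answer the question for all separable spaces not containing $c_0$, which include all separable reflexive spaces. Section 2 sets up the problem. In Section 3 we show that smoothing of order three fails in every Banach space having an infinite-dimensional closed subspace without $c_0$, however smooth its norm may be. In Section 4 we prove that a separable space without $c_0$ allows smoothing of order two if and only if it has an equivalent $C^2$ norm and does not contain $\ell_2$. An example shows that this criterion can fail for spaces containing $c_0$, which we do not classify. Section 5 gives the consequences for perturbed dual problems.

Several devices come from earlier work. Testing a smooth function by many small steps in fresh coordinates goes back to Wells [15] and to Nemirovskii and Semenov [11]. Section 4 uses infimal convolution as in [2], a smooth form of Kadec's renorming argument, and convolution in countably many directions as in [7]. The main new ingredients are the halving argument of Proposition 3.3 and the use of compactness of Hessians in Theorem 4.4.

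Spaces are real, derivatives are Fréchet derivatives, and "contains" refers to isomorphic copies. A *bump* is a nonzero function with bounded support. A function is of class $C^{2,+}$ if it is $C^2$ and its second derivative is uniformly continuous on some neighbourhood of each point. Every $C^3$ function is $C^{2,+}$. We follow [13] for convex analysis and [5], [6] for Banach spaces.

## 2. THE SMOOTHING METHOD

Let $F$ be a continuous sublinear function on a Banach space $X$. Given a set $S$ and maps $f_0:S\to\mathbb R$ and $f:S\to X$, consider

$$\text{(P)}\qquad \inf_{x\in S}\ \{G(x):=f_0(x)+F(f(x))\}.$$

The setting of [3] is $S=\mathbb R^n$, $X=\mathbb R^m$, $f_0=0$. A *smoothing* of $F$ is a continuous convex $g:X\to\mathbb R$ whose recession function

$$g0^+(h)=\sup_y\,\{g(y+h)-g(y)\}=\lim_{\varepsilon\downarrow0}\varepsilon g(h/\varepsilon)$$

equals $F$. It gives the approximate problem

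$$(\mathrm P_\varepsilon)\qquad \inf_{x\in S}\ \{G_\varepsilon(x):=f_0(x)+\varepsilon g(f(x)/\varepsilon)\}.$$

Every smoothing satisfies

$$g(y+h)\le g(y)+F(h),\tag{2.1}$$

and is therefore Lipschitz. The hypothesis of [3, Theorem 3.2] amounts to

$$\text{(A)}\qquad g\ge F .$$

It implies $F\le g\le F+g(0)$. Conversely, a continuous convex function at bounded distance from $F$ is a smoothing, and it satisfies (A) after a constant is added.

The *smoothing order* $s(X)$ is the supremum of the integers $k\ge0$ such that every continuous sublinear function on $X$ has a $C^k$ smoothing satisfying (A).

**2.1. EXAMPLE.** On $\ell_p$, $1<p<\infty$, the penalty $F(y)=\|y^+\|_p$ has the smoothing

$$g(y)=\Big(1+\sum_i (y_i^+)^p\Big)^{1/p}.$$

It satisfies (A) and is $C^k$ for every integer $k<p$. One might therefore expect $s(\ell_p)$ to grow with $p$. We shall see that it never exceeds two.

We will move examples from one space to another as follows.

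**2.2. LEMMA.** *Let $J:Z\to X$ be a bounded operator, and let $F_0$ be sublinear on $Z$ with $F_0(w)\le C\|Jw\|$. Then $F_0=F\circ J$ for some continuous sublinear $F$ on $X$. If $g$ is a $C^2$ (respectively $C^{2,+}$) smoothing of $F$, then $g\circ J$ is a $C^2$ (respectively $C^{2,+}$) smoothing of $F_0$.*

*Proof.* Put $F(y)=\inf_w\{F_0(w)+C\|y-Jw\|\}$. Since $F_0(w)\ge-F_0(-w)\ge-C\|Jw\|$, this is a sublinear function with $|F(y)|\le C\|y\|$. The inequality $F_0(w)\le F_0(w')+C\|J(w-w')\|$ gives $F(Jw)=F_0(w)$. The last assertion follows from the limit formula for $g0^+$ and the chain rule. □

We also need three known results.

**2.3. LEMMA.**

(a) ([7]; [5, Section V.3].) *A Banach space that has a $C^2$ bump and does not contain $c_0$ is superreflexive. It has an equivalent norm satisfying $\|y+z\|^2+\|y-z\|^2\le2\|y\|^2+C\|z\|^2$ for some $C$.*

(b) (Gurarii–Gurarii and James; see [10].) *For each superreflexive space there are $q\in(1,\infty)$ and $c>0$ such that every normalized basic sequence $(y_j)$ with basis constant at most $2$ satisfies $\|\sum a_jy_j\|\ge c(\sum|a_j|^q)^{1/q}$.*

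(c) (Stegall's variational principle; see [6].) *Let $X$ be reflexive and $\varphi:X\to[0,\infty)$ continuous, with $\varphi(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. Then for some $p\in X^*$ the function $\varphi-p$ has a minimizer to which all minimizing sequences converge in norm.*

## 3. ERROR ANALYSIS

In this section we show that, for suitable $F$, every $C^{2,+}$ smoothing loses the error bound. First we note that (A) cannot be traded for a weaker hypothesis. The direct half of the next lemma is the argument of [3, Theorem 3.2].

**3.1. LEMMA.** *Let $g$ be a smoothing of $F$ and let $\varepsilon>0$. The least $\kappa\in[0,\infty]$ such that $G(x_\varepsilon)-\inf G\le\kappa\varepsilon$, for all data $S,f_0,f$ and all minimizers $x_\varepsilon$ of $(\mathrm P_\varepsilon)$, is*

$$\kappa=\sup(g-F)-\inf(g-F).$$

*Proof.* For this $\kappa$ and any $x\in S$,

$$G(x_\varepsilon)-G(x)\le (G-G_\varepsilon)(x_\varepsilon)-(G-G_\varepsilon)(x)\le\kappa\varepsilon .$$

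For the converse take $S=X$, $f(x)=\varepsilon x$ and $f_0=-\varepsilon g$. Every point minimizes $G_\varepsilon\equiv0$, and $G=\varepsilon(F-g)$. □

In particular, both (A) and the error bound fail when

$$\text{(U)}\qquad \sup\{F(w):\ g(w)\le g(0)+1\}=+\infty .$$

**3.2. LEMMA.** *Let $g$ be a $C^2$ smoothing of $F$, let $e$ be a unit vector with $F(-e)\le0$, and let $s>0$. If the oscillation of $g''$ on the segment $[y-se,y+se]$ is at most $\eta$, then*

$$g(y+se)-g(y)\le 2s\,g'(y)e+\eta s^2 .$$

*Proof.* The function $\psi(r)=g'(y+re)e$ is nondecreasing, and it is nonnegative by (2.1). Moreover

$$\psi(s)-2\psi(0)+\psi(-s)=\int_0^s\big(\psi'(r)-\psi'(r-s)\big)\,dr\le\eta s .$$

Hence $g(y+se)-g(y)\le s\psi(s)\le 2s\psi(0)+\eta s^2$. □

We now construct the basic example. For $m\ge1$, let $V_m$ be the finite set of unit vectors of $\mathbb R^{m^2+m}$ having $m$ coordinates equal to $m^{-1/2}$ and the others zero. A *node* is a finite, possibly empty, sequence

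$$\sigma=\big((k_1,m_1,v_1),\dots,(k_n,m_n,v_n)\big),\qquad k_i,m_i\in\{1,2,\dots\},\quad v_i\in V_{m_i}.$$

We call $k_i$ the *level* of the $i$-th entry. A node is *admissible* if, for each $k$, it has at most $2^k$ entries of level $k$.

A *block* is a triple $\lambda=(\sigma,k,m)$, where $\sigma$ is a node and $k,m\ge1$. It has level $k$ and carries its own Euclidean space $E_\lambda=\mathbb R^{m^2+m}$. There are countably many blocks. Let $Z$ be the space of families $w=(w_\lambda)$, $w_\lambda\in E_\lambda$, with $\|w\|=\sum_\lambda|w_\lambda|<\infty$. We write $w\ge0$ if all coordinates in all blocks are nonnegative.

The node $\sigma$ above *uses* the distinct blocks $\lambda_i=(\sigma|_{i-1},k_i,m_i)$, where $\sigma|_{i-1}$ consists of its first $i-1$ entries. Given a bounded sequence $d=(d_k)$ of positive numbers, set

$$p_\sigma(w)=\sum_{i=1}^n d_{k_i}\langle v_i,w_{\lambda_i}\rangle,\qquad F_d(w)=\sup\{p_\sigma(w):\ \sigma\text{ admissible}\}.$$

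Then $F_d$ is continuous and sublinear on $Z$. For $w\ge0$ we have $F_d(-w)\le0$, and $p_\tau(w)\ge p_\sigma(w)\ge0$ whenever $\tau$ extends $\sigma$.

If $\tau$ is obtained by appending $(k,m,v)$ to $\sigma$, let $e_\tau\in Z$ be the vector $v$ placed in the block $(\sigma,k,m)$. The tree structure gives

$$F_d(te_\tau-w)\le0\qquad\text{whenever } w\ge0\text{ and }0\le td_k\le p_\sigma(w).\tag{3.1}$$

Indeed, if a node $\rho$ does not use the block $(\sigma,k,m)$, then $p_\rho(te_\tau)=0\le p_\rho(w)$. If it does, then $\rho$ extends $\sigma$, so $p_\rho(te_\tau)\le td_k\le p_\sigma(w)\le p_\rho(w)$.

By (2.1) and (3.1), a displacement $w$ of arbitrary length can be exchanged for the single step $te_\tau$ without increasing any smoothing of $F_d$. This is what makes the sequence in the next proof converge.

**3.3. PROPOSITION.** *Assume $\sum_k2^{-k}/d_k<\infty$, and let $g$ be a smoothing of $F_d$ on $Z$. Then* (U) *holds, even with $w$ restricted to $w\ge0$, in each of the following cases:*

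(a) *$g$ is $C^{2,+}$;*

(b) *$g$ is $C^2$ and $2^kd_k^2\to\infty$.*

*Proof.* Fix $B>0$ and put $t_k=B2^{-k}/d_k$, so that $\sum t_k<\infty$. For $y\in Z$ and a node $\sigma$, call $(y,\sigma)$ *$k$-good* if there are $w\ge0$ and an extension $\tau$ of $\sigma$ such that:

- the appended entries have levels at least $k$, with at most $2^{l-k}$ of each level $l\ge k$;
- $p_\tau(w)\ge B2^{-k}$ and $g(y+w)\le g(y)+2^{-k}$.

It suffices to show that $(0,\emptyset)$ is $1$-good. The corresponding $\tau$ is then admissible, so $F_d(w)\ge B/2$ and $g(w)\le g(0)+1/2$, and $B$ is arbitrary.

*Step 1. If $(y,\sigma)$ is not $k$-good, then some pair $(y',\sigma')$ with $\|y'-y\|\le t_k/2$ is not $(k+1)$-good.*

We may suppose that $(y,\sigma)$ itself is $(k+1)$-good, by means of $w$ and $\tau$. Append to $\tau$ any one entry of level $k$, call the result $\sigma'$, and put $h=(t_k/2)e_{\sigma'}$. Since $d_kt_k/2=B2^{-k-1}\le p_\tau(w)$, (2.1) and (3.1) give

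$$g(y+h)\le g(y+w)\le g(y)+2^{-k-1},\qquad p_{\sigma'}(h)=B2^{-k-1}.$$

Suppose that $(y+h,\sigma')$ were $(k+1)$-good, by means of $w'$ and $\tau'$. Then $h+w'\ge0$ and

$$p_{\tau'}(h+w')\ge B2^{-k},\qquad g(y+h+w')\le g(y)+2^{-k}.$$

Also, $\tau'$ extends $\sigma$ by one entry of level $k$ and at most $2\cdot2^{l-k-1}$ entries of each level $l>k$. Thus $(y,\sigma)$ would be $k$-good. So $(y+h,\sigma')$ is the required pair.

*Step 2.* Suppose that $(0,\emptyset)$ is not $1$-good. Step 1 produces pairs $(y_k,\sigma_k)$ that are not $k$-good, with $\|y_{k+1}-y_k\|\le t_k/2$. Hence $y_k$ converges to some $\bar y$.

Choose a ball $U$ around $\bar y$ on which the modulus of continuity $\omega$ of $g''$ is bounded by $1$. In case (a), require also that $\omega(0^+)=0$. Fix $k$ so large that $U$ contains the closed ball of radius $2t_k$ around $y_k$. In case (b), require also that $t_k^2<2^{-k}$. This is possible because $2^kt_k^2=B^2/(2^kd_k^2)$.

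Let $L$ be a Lipschitz constant of $g$, let $m\ge1$, and put $s=t_k/\sqrt m$. Starting at $y_k$, make $m$ steps of length $s$ along distinct positive coordinate directions of the block $(\sigma_k,k,m)$, chosen as follows. At each step at least $m^2$ coordinates are unused, and the restriction of $g'$ to the block has Euclidean norm at most $L$. So we can choose an unused coordinate whose partial derivative is at most $L/m$.

By Lemma 3.2, each step increases $g$ by at most $2sL/m+\omega(2s)s^2$. The total displacement is $w=t_ke_\tau$, where $\tau$ is $\sigma_k$ followed by $(k,m,v)$ for some $v\in V_m$. Therefore

$$p_\tau(w)=d_kt_k=B2^{-k},\qquad g(y_k+w)-g(y_k)\le 2Ls+\omega(2s)\,t_k^2 .$$

In both cases the last bound is below $2^{-k}$ for large $m$. Hence $(y_k,\sigma_k)$ is $k$-good, a contradiction. □

We come to the first main result. It does not require separability.

**3.4. THEOREM.** *Suppose that $X$ has an infinite-dimensional closed subspace $Y$ not containing $c_0$. Then there is a continuous sublinear $F$ on $X$ all of whose $C^{2,+}$ smoothings satisfy* (U). *Consequently no $C^{2,+}$ convex function lies at bounded distance from $F$, and $s(X)\le2$.*

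*Proof.* Suppose first that $Y$ is superreflexive. Enumerate the blocks as $\lambda(1),\lambda(2),\dots$. By Dvoretzky's theorem and Mazur's construction of basic sequences, we can choose successively linear maps $J_j:E_{\lambda(j)}\to Y$ such that $|v|/2\le\|J_jv\|\le|v|$ and

$$\Big\|\sum_{j\le n}J_jv_j\Big\|\le2\,\Big\|\sum_{j\le n'}J_jv_j\Big\|\qquad\text{for all } n\le n'\text{ and } v_j\in E_{\lambda(j)}.$$

At each stage Dvoretzky's theorem is applied inside the finite-codimensional subspace supplied by Mazur's lemma.

Then $Jw=\sum_jJ_jw_{\lambda(j)}$ is a bounded operator from $Z$ to $X$. By Lemma 2.3(b),

$$\|Jw\|\ge\frac c2\Big(\sum_\lambda|w_\lambda|^q\Big)^{1/q}.$$

Take $d_k=k^22^{-k}$, so that $\sum2^{-k}/d_k<\infty$. With $q'=q/(q-1)$, admissibility and Hölder's inequality give

$$F_d(w)\le\Big(\sum_k2^kd_k^{q'}\Big)^{1/q'}\Big(\sum_\lambda|w_\lambda|^q\Big)^{1/q}.\tag{3.2}$$

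The first factor is finite because $q'>1$. Thus $F_d(w)\le C\|Jw\|$, and Lemma 2.2 provides $F$ with $F\circ J=F_d$. If $g$ is a $C^{2,+}$ smoothing of $F$, Proposition 3.3(a) applies to $g\circ J$ and gives (U) for $g$.

If $Y$ is not superreflexive, take $F=\|\cdot\|$. Suppose that a $C^2$ smoothing $g$ failed (U). Choose a smooth $\chi:\mathbb R\to\mathbb R$ with $\chi(g(0))=1$ that vanishes on $[g(0)+1,\infty)$. Then $\chi\circ g|_Y$ would be a $C^2$ bump on $Y$, contrary to Lemma 2.3(a). □

**3.5. EXAMPLE.** When $Y$ is superreflexive, the error is already unbounded on convex problems in one variable. Let $F$ be as in the proof and let $g$ be a $C^{2,+}$ smoothing. We obtained vectors $w\in X$ with $F(-w)\le0$, $g(w)\le g(0)+1$ and $F(w)$ arbitrarily large. Put $a=g'(w/2)w$ and consider

$$\min_{x\in\mathbb R}\ F(\varepsilon xw)-\varepsilon ax .$$

By (2.1), $-F(-w)\le a\le F(w)$, so the optimal value is $0$. Also $g(w/2)\ge g(0)$, so convexity gives $a\le2(g(w)-g(w/2))\le2$. The point $x_\varepsilon=1/2$ minimizes $(\mathrm P_\varepsilon)$, and its error is at least $\varepsilon(F(w)-2)/2$.

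**3.6. REMARK.** A usual remedy for lack of differentiability is to differentiate in a stronger norm than the one in which the function is continuous. For $d_k=k^22^{-k}$, (3.2) shows that $F_d$ is continuous on the $\ell_q$-sum of the blocks for every $q<\infty$. Yet the obstruction persists when derivatives are taken in the much stronger norm of $Z$.

## 4. SECOND ORDER SMOOTHING

It remains to decide when order two is attained. The obstruction in Hilbert space is elementary. The work lies in showing that, for separable spaces with a $C^2$ norm and without $c_0$, there is no other.

**4.1. LEMMA.** *Every $C^2$ smoothing of $F(y)=\|y^+\|_2$ on $\ell_2$ satisfies* (U).

*Proof.* Fix $R>0$ and give the coordinatewise order to the nonempty closed set

$$M=\{y\ge0:\ \|y\|\le R,\ \ g(y)\le g(0)+\|y\|^2/R^2\}.$$

Bounded increasing nets in $\ell_2$ converge in norm, so Zorn's lemma gives a maximal $y\in M$. Suppose that $\|y\|<R$. Choose $0<s\le R-\|y\|$ such that $g''$ oscillates by at most $1/(2R^2)$ on the closed ball of radius $s$ around $y$. For the unit vectors $e_j$ we have $g'(y)e_j\to0$. So Lemma 3.2 gives $g(y+se_j)\le g(y)+s^2/R^2$ for large $j$. Since $\|y+se_j\|^2\ge\|y\|^2+s^2$, we get $y+se_j\in M$, contradicting maximality. Hence $F(y)=R$ and $g(y)\le g(0)+1$. □

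In the next two lemmas, $X$ is separable, does not contain $c_0$, and has an equivalent $C^2$ norm. It is reflexive by Lemma 2.3(a). A *positive form* is a continuous, symmetric, positive semidefinite bilinear form $A$, and we write $A[h]=A(h,h)$.

**4.2. LEMMA.** *If $X$ does not contain $\ell_2$, then for every positive form $A$ the unit ball of $X$ is totally bounded for the seminorm $A[\cdot]^{1/2}$.*

*Proof.* By weak sequential compactness, it suffices to prove that $A[h_j]\to0$ whenever $h_j\to0$ weakly. Suppose instead that $A[h_j]\ge a>0$, and use the norm of Lemma 2.3(a). By weak convergence and Mazur's lemma, we may pass to a subsequence with $\sum_{i\ne j}|A(h_i,h_j)|\le a/2$ and

$$\|y\|\le(1+2^{-n})\|y-ch_{n+1}\|\qquad\text{for } y\in\operatorname{span}(h_1,\dots,h_n),\ c\in\mathbb R .$$

The first condition gives $\|A\|\,\|\sum c_jh_j\|^2\ge (a/2)\sum c_j^2$. The second gives

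$$\|y+ch_{n+1}\|^2\le2\|y\|^2-\|y-ch_{n+1}\|^2+C'c^2\le(1+2^{1-n})\|y\|^2+C'c^2 .$$

By induction, $\|\sum c_jh_j\|^2\le C''\sum c_j^2$. So $(h_j)$ spans a copy of $\ell_2$, a contradiction. □

**4.3. LEMMA.** *There is a strictly convex $C^2$ function $N:X\to[0,\infty)$, with $N(0)=0$ and $N(z)/\|z\|\to\infty$ as $\|z\|\to\infty$, such that*

$$z_j\to z\text{ weakly and }N(z_j)\to N(z)\quad\Longrightarrow\quad\|z_j-z\|\to0 .\tag{4.1}$$

*Proof.* Using the $C^2$ norm, put $\varphi(y)=\big((\|y\|-1)^+\big)^3$. Let $p$ and the minimizer $y_0$ be given by Lemma 2.3(c), and set

$$N_0(z)=\varphi(y_0+z)-\varphi(y_0)-p(z).$$

This function is convex, $C^2$, nonnegative and superlinear. Moreover $N_0(z)\to0$ if and only if $z\to0$.

Let $X_1\subset X_2\subset\cdots$ be finite-dimensional subspaces with dense union. Choose positive definite quadratic forms $q_n$ on $X_n$ with $q_n(v)\le\|v\|^2/n$, and define the convex functions

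$$N_n(z)=\min_{v\in X_n}\{N_0(z-v)+q_n(v)\}.$$

The Hessian in $v$ is positive definite. By the implicit function theorem the minimizer $v_n(z)$ is $C^1$. Hence $N_n'(z)=N_0'(z-v_n(z))$, and $N_n$ is $C^2$. Holding $v=v_n(z)$ fixed gives a majorant of $N_n$ that touches it at $z$. Therefore

$$0\le N_n''(z)\le N_0''(z-v_n(z)).\tag{4.2}$$

Fix $z_0$ and $\delta>0$, and choose $v\in\bigcup X_n$ with $N_0(z_0-v)<\delta/2$. For all large $n$ and all $z$ in a fixed neighbourhood of $z_0$,

$$N_0(z-v_n(z))\le N_n(z)\le N_0(z-v)+\|v\|^2/n<\delta .\tag{4.3}$$

Thus $N_n\to0$ pointwise. If $\delta$ is small, (4.3) also places $z-v_n(z)$ in a neighbourhood of $0$ on which $N_0'$ and $N_0''$ are bounded. By (4.2), the functions $N_n$ and their first two derivatives are then locally bounded, uniformly in $n$.

Take norm-one functionals $u_n^*$ that separate the points of $X$. Then

$$N(z)=N_0(z)+\sum_{n\ge1}2^{-n}\big(N_n(z)+u_n^*(z)^2\big)$$

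is $C^2$, strictly convex and superlinear, and it vanishes at $0$.

Finally, let $z_j$ and $z$ satisfy the hypothesis of (4.1). Each $N-2^{-n}N_n$ is weakly lower semicontinuous, so $\limsup_jN_n(z_j)\le N_n(z)$. The right side tends to $0$ with $n$. By the first inequality of (4.3), for each $\eta>0$ there is therefore an $n$ with $\limsup_j\operatorname{dist}(z_j,X_n)\le\eta$. So the bounded sequence $(z_j)$ is relatively compact, and it converges to $z$ in norm. □

**4.4. THEOREM.** *For a separable Banach space $X$ not containing $c_0$, the following are equivalent.*

(i) *Every continuous sublinear function on $X$ has a $C^2$ smoothing satisfying* (A).

(ii) *Every continuous convex function on an open convex subset of $X$ is a uniform limit, on that set, of $C^2$ convex functions.*

(iii) *$X$ has an equivalent $C^2$ norm and does not contain $\ell_2$.*

*Proof.* Clearly (ii) implies (i). Assume (i), and let $g$ be such a smoothing of the norm. The set $\{y: g(y)+g(-y)\le2g(0)+1\}$ is a bounded symmetric convex body. Its gauge is an equivalent $C^2$ norm by the implicit function theorem. Lemmas 2.2 and 4.1 show that $X$ does not contain $\ell_2$. Thus (iii) holds.

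Now assume (iii). By [2, Theorem 1.2], (ii) follows once every Lipschitz convex function on $X$ is a uniform limit of $C^2$ convex functions. Let $\psi$ be convex and $L$-Lipschitz, and let $\varepsilon>0$.

*Step 1. Infimal convolution.* With $N$ from Lemma 4.3, put $\tilde N(z)=\varepsilon N(z/\varepsilon)$ and

$$u(y)=\min_z\{\psi(y-z)+\tilde N(z)\}.$$

By reflexivity and strict convexity, the minimum is attained at a unique point $z(y)$. These points form a bounded set, since $\tilde N(z(y))\le L\|z(y)\|$. The function $u$ is convex and $L$-Lipschitz, and

$$\psi-\varepsilon C_L\le u\le\psi,\qquad C_L=\sup_z\{L\|z\|-N(z)\}<\infty .$$

The map $z(\cdot)$ is norm continuous. Indeed, let $y_j\to y$ and pass to a subsequence along which $z(y_j)$ converges weakly. Both terms in the minimum are weakly lower semicontinuous, and their sum tends to $u(y)$. So the weak limit is $z(y)$, and $\tilde N(z(y_j))\to\tilde N(z(y))$. Now (4.1) applies.

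Keeping $y-z(y)$ fixed, we obtain

$$u(y+h)-u(y)\le\tilde N(z(y)+h)-\tilde N(z(y)).$$

As $u$ is convex, it follows that $u$ is $C^1$, with $u'(y)=\tilde N'(z(y))$. Add the inequalities for $h$ and $-h$, and use the continuity of $z(\cdot)$ and $\tilde N''$. For each $y_0$ and $\eta>0$ we find $r>0$ such that

$$u(y+h)+u(y-h)-2u(y)\le A[h]+\eta\|h\|^2\qquad\text{if }\|y-y_0\|<r,\ \|h\|<r,\tag{4.4}$$

where $A=\tilde N''(z(y_0))$ is a positive form.

*Step 2. Averaging.* Let $(b_i)_{i\ge1}$ be unit vectors whose linear span $D$ is dense. Let $\theta_i$ be independent random variables with a common smooth density supported in $[-1,1]$. The random vector $\xi=\varepsilon\sum_i2^{-i}\theta_ib_i$ takes its values in a compact set $Q$. Define

$$g(y)=\mathbb E\,u(y+\xi).$$

Then $g$ is convex and $C^1$, and $|g-\psi|\le\varepsilon(C_L+L)$. It remains to prove that $g$ is $C^2$.

For $h\in D$ put $\phi_h(y)=g'(y)h$. Integration by parts in $\theta_i$ writes $\phi_{b_i}$ as an integral of translates of $u$ against a finite signed measure on $Q$. Since $u$ is $C^1$ with bounded derivative, each $\phi_h$ is $C^1$ on $X$. In particular, $g$ is $C^2$ along every finite-dimensional subspace of $D$. So

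$$H_y(k,h)=\phi_h'(y)k$$

is a symmetric positive semidefinite bilinear form on $D$.

Fix $y_0$ and $\eta>0$. Cover the compact set $y_0+Q$ by finitely many balls from (4.4), with their radii halved. Let $A_\eta$ be the sum of the corresponding forms. Averaging (4.4) and letting the increment tend to zero gives

$$H_y(h,h)\le A_\eta[h]+\eta\|h\|^2\qquad(h\in D)$$

for all $y$ in a neighbourhood $U_\eta$ of $y_0$. In particular $H_y(k,k)\le C\|k\|^2$ on $U_1$, where $C=\|A_1\|+1$ does not depend on $\eta$. The Cauchy–Schwarz inequality and the density of $D$ yield

$$\|\phi_h'(y)\|^2\le C\big(A_\eta[h]+\eta\|h\|^2\big)\qquad(h\in D,\ y\in U_1\cap U_\eta).\tag{4.5}$$

Hence $h\mapsto\phi_h'(y)$ extends to a bounded operator $T(y):X\to X^*$.

*Step 3. Continuity of the second derivative.* By Lemma 4.2 there are $h_1,\dots,h_n$ in the unit ball of $D$ such that every $h$ in that ball satisfies $A_\eta[h-h_l]\le\eta$ for some $l$. Then (4.5) gives $\|T(y)(h-h_l)\|\le\sqrt{5C\eta}$ on $U_1\cap U_\eta$. On that neighbourhood, therefore,

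$$\|T(y)-T(y_0)\|\le\max_l\|\phi_{h_l}'(y)-\phi_{h_l}'(y_0)\|+2\sqrt{5C\eta}.$$

Let $y\to y_0$ and then $\eta\to0$. This shows that $T$ is continuous in operator norm. Finally,

$$g'(y+k)h-g'(y)h=\int_0^1\big(T(y+tk)h\big)k\,dt$$

holds for $h\in D$, and by density for all $h$. Thus $g'$ is continuously differentiable. □

**4.5. COROLLARY.** *Let $X$ be infinite-dimensional and separable, and suppose that it does not contain $c_0$. Then*

$$s(X)=\begin{cases}0&\text{if }X^*\text{ is not separable},\\ 2&\text{if }X\text{ has an equivalent }C^2\text{ norm and does not contain }\ell_2,\\ 1&\text{otherwise.}\end{cases}$$

*Proof.* If $X^*$ is separable, then $s(X)\ge1$ by [2, Corollary 1.3]. Conversely, a $C^1$ smoothing of the norm satisfying (A) yields a $C^1$ bump, which forces $X^*$ to be separable [5]. Theorems 3.4 and 4.4 give the rest. □

**4.6. EXAMPLE.** For $2<p<\infty$, the space $\ell_p$ has a $C^2$ norm and does not contain $\ell_2$, so $s(\ell_p)=2$. This includes even integers $p$, for which the norm is real analytic away from $0$. For $1<p<2$, $\ell_p$ has no equivalent $C^2$ norm [5], so $s(\ell_p)=1$. Finally, $s(\ell_2)=s(L_p[0,1])=1$ for $1<p<\infty$, since these spaces contain $\ell_2$.

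**4.7. EXAMPLE.** The hypothesis on $c_0$ cannot be dropped from Theorem 4.4. Let $\Omega\subset Z^*$ consist of $0$ and the functionals

$$w\mapsto\sum_{\lambda\in I}\langle v_\lambda,w_\lambda\rangle ,$$

where $I$ is a set of at most $2^k$ blocks, all of one level $k$, and $v_\lambda\in V_m$ for $\lambda=(\sigma,k,m)$. This set is countable, bounded and closed under blockwise convergence. Hence it is weak\* compact. The separable space $C(\Omega)$ therefore has an equivalent $C^\infty$ norm [8]. Each of its infinite-dimensional closed subspaces contains $c_0$ [6], so it does not contain $\ell_2$.

Take $d_k=2^{-k/3}$, and let $J:Z\to C(\Omega)$ be evaluation. Grouping the entries of an admissible node by level gives $F_d(w)\le(\sum_kd_k)\|Jw\|_\infty$. By Lemma 2.2 and Proposition 3.3(b), $s(C(\Omega))<2$.

## 5. DUAL PROBLEMS

A continuous sublinear $F$ is the support function of a nonempty weak\* compact convex set $K\subset X^*$. As in [3, Section 4], smoothing $F$ corresponds to subtracting $\varepsilon g^*$ from the dual objective. Our results thus determine how regularly the solution of a perturbed linear problem can be made to depend on its cost vector.

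Call $R:K\to\mathbb R$ a *regularizer* if it is bounded, convex and weak\* lower semicontinuous, and if for each $c\in X$ the problem

$$\text{(D)}\qquad\max\{\langle p,c\rangle-R(p):\ p\in K\}$$

has a unique solution $p(c)$. With $\varepsilon R$ in place of $R$, the solution is $p(c/\varepsilon)$.

**5.1. THEOREM.** *Let $X$ be infinite-dimensional and separable, and suppose that it does not contain $c_0$.*

(a) *For some $K$, no regularizer makes $p(\cdot)$ differentiable with a locally uniformly continuous derivative.*

(b) *Every $K$ has a regularizer for which $p(\cdot)$ is $C^1$ if and only if $X$ has an equivalent $C^2$ norm and does not contain $\ell_2$.*

*Proof.* Given a regularizer, let $g(c)$ be the optimal value of (D). Then $g$ is continuous and convex, $|g-F|\le\sup|R|$, and $p(c)\in\partial g(c)$. If $p(\cdot)$ is continuous, then $g'=p$.

Conversely, let $g$ be a differentiable smoothing satisfying (A). Taking conjugates in $F\le g\le F+g(0)$ shows that $\operatorname{dom}g^*=K$ and that $-g(0)\le g^*\le0$ on $K$. So $R=g^*$ is a regularizer, with $p(c)=g'(c)$.

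Now (a) follows from Theorem 3.4 and (b) from Theorem 4.4. □
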